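# The price of an unknown precision in the Thresholding Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed budget thresholding bandit problem when the learner is not told the precision $\epsilon$ at which its answer will be judged. For one given $\epsilon$, the algorithm APT errs with probability about $\exp(-cT/H_\epsilon)$, where $H_\epsilon$ is the complexity at that precision. We determine how much of this exponent is lost by serving all precisions at once. With $K$ arms, the worst case loss is exactly the factor $1+\frac12+\dots+\frac1K$. On a given problem, the loss is governed by an explicit *depth* $D$, which can be bounded even for large $K$. A loss of order $\phi(D)$ is attainable for all $K$ if and only if $\int^\infty ds/\phi(s)<\infty$. The upper bounds come from a new algorithm that needs neither the precision, nor the gaps, nor the noise level.

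## 1. Introduction

In the Thresholding Bandit Problem (TBP) of Locatelli, Gutzeit and Carpentier (2016), a learner draws $T$ samples from $K$ arms and then declares which means $\mu_i$ lie above a threshold $\tau$. It fails at precision $\epsilon$ if it misclassifies an arm whose gap $\Delta_i=|\mu_i-\tau|$ is at least $\epsilon$. Their algorithm APT is optimal up to a constant in the exponent, and it does not need the horizon, the complexity or the noise level.

APT does need $\epsilon$, and the choice matters. With a large $\epsilon$, it gives up on arms that it could have classified. With $\epsilon=0$, it equalizes the evidence across arms, so a gross mistake has an error exponent of the same order as a harmless one. A user screening machines or workers may have no particular $\epsilon$ in mind, and may simply want larger mistakes to be rarer. We therefore ask: *can one strategy have the guarantee of APT for every $\epsilon$ simultaneously?*

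Table 1 lists the known guarantees for $R$-sub-Gaussian arms. Only uniform sampling covers every precision, and it can lose a factor $K$.

| Strategy | Precisions covered | Error exponent |
|---|---|---|
| APT (Locatelli et al., 2016) | the input $\epsilon$ | $1/(64R^2H^+_\epsilon)$ |
| APT, as analysed by Ouhamma et al. (2021) | $\epsilon=0$ | $1/(8R^2H^+_0)$ |
| CSAR (Chen et al., 2014) | $\epsilon=0$ | order $1/(R^2\log K\,\max_i i\Delta_{(i)}^{-2})$ |
| Uniform sampling | all | $\epsilon^2/(2R^2K)$ |

*Table 1. Known guarantees. Here $H_\epsilon^+=\sum_i(\Delta_i+\epsilon)^{-2}$, and the $\Delta_{(i)}$ are the gaps in increasing order.*

We measure a strategy by its *price*, the factor by which its exponent falls short of $1/(2R^2H_\epsilon)$ at the worst precision, where $H_\epsilon=\sum_i\max(\Delta_i,\epsilon)^{-2}$. Let $h_K=1+\frac12+\dots+\frac1K$. A learner who knows all the gaps pays a price of order $D\in[1,h_K]$, the depth of the problem. A learner who does not know them cannot match this, and we find what it can do up to an additive constant. Table 2 summarizes the results.

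| Price required on every problem | Smallest possible $\rho$ |
|---|---|
| $\rho$ | exactly $h_K$ |
| $\rho D$ | $\ln\ln K+O(1)$ |
| $\rho D\ln^2(eD)$ | $O(1)$ |
| $\rho\,\phi(D)$, with $\phi$ nondecreasing and $\phi(1)=1$ | $\int_1^{h_K}ds/\phi(s)+O(1)$ |
| $\rho$, with unknown horizon | $h_K+O(\sqrt{h_K})$ |

*Table 2. Our results. The implicit constants are absolute.*

Section 2 contains the setting, the lower bound, the algorithm and its analysis. Section 3 treats unknown horizons, active classification and best arm identification. The proofs are in Appendix A.

## 2. The Thresholding Bandit Problem with unknown precision

### 2.1 Problem formulation

**Learning setting.** Arm $i\in\{1,\dots,K\}$ produces i.i.d. samples with mean $\mu_i$, independently of the other arms. The samples are $R$-sub-Gaussian: $\mathbb E\,e^{t(X-\mu_i)}\le e^{R^2t^2/2}$ for all $t$. A *Gaussian problem* has arms $\mathcal N(\mu_i,1)$ and $R=1$. For each budget $T$, a strategy makes at most $T$ adaptive pulls and then labels every arm as above or below $\tau$.

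**Objective.** For $\epsilon>0$, let $\mathcal L_\epsilon(T)=1$ if some arm with $\Delta_i\ge\epsilon$ is mislabelled, and $\mathcal L_\epsilon(T)=0$ otherwise. Thus $\epsilon\mapsto\mathbb E\mathcal L_\epsilon(T)$ is the tail function of the largest mistake. Exact classification is the case $\epsilon=\min_i\Delta_i$. The error exponent is

$$\Gamma_\epsilon=\liminf_{T\to\infty}-\frac1T\ln\mathbb E\mathcal L_\epsilon(T).$$

**Problem complexity.** Let

$$H_\epsilon=\sum_{i=1}^K\max(\Delta_i,\epsilon)^{-2},\qquad\text{so that}\qquad H^+_\epsilon\le H_\epsilon\le4H^+_\epsilon .$$

Sampling in proportion to $\max(\Delta_i,\epsilon)^{-2}$ guarantees $\Gamma_\epsilon\ge1/(2R^2H_\epsilon)$. APT, given $\epsilon$, comes within a factor 32 of this. We define the *price* of a strategy on a problem as

$$\sup_{\epsilon>0}\ \frac1{2R^2H_\epsilon\Gamma_\epsilon}.$$

**Depth.** For $y>0$, let

$$\kappa(y)=y^2H_y=\sum_j\min(1,y^2/\Delta_j^2).$$

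We call $\kappa(\Delta_i)$ the *soft rank* of arm $i$: arms at least as hard as $i$ count fully, and easier arms count fractionally. The depth above $\epsilon$ and the depth are

$$D_\epsilon=\sum_{i=1}^K\frac1{\kappa(\max(\Delta_i,\epsilon))},\qquad D=\sup_{\epsilon>0}D_\epsilon .$$

The $i$-th hardest arm has soft rank between $i$ and $K$, so $1\le D_\epsilon\le D\le h_K$. Equal gaps give $D=1$. If the arms form $L$ groups whose gaps and sizes both increase rapidly, then $D$ is close to $L$.

If the gaps are positive and known, the fixed proportions $1/(D\kappa(\Delta_i))$ have price $D$ on a Gaussian problem, and no fixed proportions do better.

A *gauge* is a nondecreasing function $\phi:\mathbb R\to[1,\infty)$ that equals 1 on $(-\infty,1]$. We specify gauges by their values on $[1,\infty)$. Let $\rho_K(\phi)$ be the infimum of the numbers $\rho$ such that one strategy has price at most $\rho\,\phi(D)$ on every $K$-armed Gaussian problem.

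### 2.2 A lower bound

**Theorem 1.**

*(a) Fix positive gaps $\Delta_1,\dots,\Delta_K$. Every strategy, even one that knows them, has price at least $D/4$ on some Gaussian problem with these gaps.*

*(b) For every gauge $\phi$, with $h_0=0$,*

$$\rho_K(\phi)\ \ge\ \sum_{j=1}^K\frac1{j\,\phi(1+h_K-h_{j-1})}\ \ge\ \int_1^{h_K}\frac{ds}{\phi(s)}-1 .$$

Part (a) says that different precisions compete for the budget, and that $D$ measures this competition for every profile of gaps.

Part (b) shows a second obstruction. A mistake on an easy arm must be so unlikely that, at this level of confidence, the samples cannot reveal how the much harder arms are arranged. The learner must therefore fund each group of arms as if at most one more group lay below it. These amounts have to fit in one budget. The resulting constraint resembles Kraft's inequality for universal codes of the integers (Elias, 1975).

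### 2.3 Algorithm SRT and associated upper bound

The allocation above makes the product of the number of pulls and the soft rank equal for all arms. Our algorithm SRT (Soft Rank Thresholding) samples the active arms equally. It retires the easiest one when an estimate of this product reaches a target $B$. The target decreases with a counter $\sigma$, which estimates the depth traversed so far.

**Algorithm.** Given a gauge $\phi$ and a budget $T>K$, set

$$\bar\rho=\int_0^{h_K}\frac{ds}{\phi(s-13)},\qquad b(s)=\frac{T-K}{\bar\rho\,\phi(s-12)} .$$

Let $\hat\mu_{i,n}$ be the mean of the first $n$ samples of arm $i$, and let $\hat\Delta_{i,n}=|\hat\mu_{i,n}-\tau|$. Each arm carries a recorded gap $x_j$, which is $0$ while the arm is active. For $y\ge0$, the estimated soft rank is

$$\hat\kappa(y)=\#\{j:x_j\le y\}+\sum_{j:\,x_j>y}\frac{y^2}{x_j^2}.$$

> **Algorithm SRT.** Start with $A=\{1,\dots,K\}$, $\bar x=+\infty$ and $\sigma=0$. In rounds $n=1,2,\dots$, until $A$ is empty:
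>
> 1. Pull each arm of $A$ once, and set $B=b(\sigma)$.
> 2. Let $i\in A$ maximize $\hat\Delta_{i,n}$, and let $x=\min(\hat\Delta_{i,n},\bar x)$. If $n\hat\kappa(x)\ge B$, *retire* $i$: remove it from $A$, label it "above" if and only if $\hat\mu_{i,n}\ge\tau$, and set $x_i=\bar x=x$. Repeat this step until the test fails or $A$ is empty.
> 3. Increase $\sigma$ by $|A|/B$.

**Theorem 2.** *SRT makes at most $T$ pulls. On every $R$-sub-Gaussian problem and for every $\epsilon>0$,*

$$\mathbb E\mathcal L_\epsilon(T)\le2K\log_2(2T)\,\exp\Big(-\frac{T-K}{16R^2\,\bar\rho\,\phi(D_\epsilon)\,H_\epsilon}\Big)$$

*and*

$$\Gamma_\epsilon\ge\frac1{2R^2\,\bar\rho\,\phi(D_\epsilon)\,H_\epsilon}.$$

We have $\bar\rho=h_K$ when $\phi\equiv1$, and $\bar\rho\le14+\int_1^{h_K}ds/\phi(s)$ in general. Together, the two theorems give our main result.

**Corollary.** *For every $K$, the worst case price is $\rho_K(1)=h_K$. For every gauge,*

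$$\int_1^{h_K}\frac{ds}{\phi(s)}-1\ \le\ \rho_K(\phi)\ \le\ \int_1^{h_K}\frac{ds}{\phi(s)}+14 .$$

*In particular, $\sup_K\rho_K(\phi)<\infty$ if and only if $\int_1^\infty ds/\phi(s)<\infty$.*

### 2.4 Discussion

**An algorithm without tuning.** The gauge expresses a preference between shallow and deep problems, and requires no knowledge of the problem. A default choice is $\phi(s)=\min(s\ln^2(es),h_K)$, for which $\bar\rho\le16$. The factor lost at precision $\epsilon$ is then at most

$$16\min\big(D_\epsilon\ln^2(eD_\epsilon),\,h_K\big).$$

This is of optimal order in the worst case. On every profile of gaps, it is within a factor $O(\ln^2(eD))$ of the bound in Theorem 1(a).

**Comparison with APT.** The price of APT is unbounded already for two arms. Run it with $\epsilon=0$ on Gaussian arms with gaps $d<1$ and $1$. By the law of large numbers, the easy arm receives an asymptotic share $d^2/(1+d^2)$ of the pulls. Inequality (1) of Appendix A then gives $\Gamma_1\le2d^2$ on the problem where that arm is reflected about $\tau$. The price there is at least $1/(8d^2)$.

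**Comparison with CSAR.** Given weights $v_1\ge\dots\ge v_K>0$, consider the following successive rejects scheme, in the style of Audibert et al. (2010). When $k$ arms are active, it brings each to $n_k=\lceil(T-K)v_k/\sum_lv_l\rceil$ samples and retires the arm with the largest empirical gap. CSAR is the case $v_k=1/k$.

**Proposition.**

*(a) CSAR has price at most $h_K$ on every problem. Its price is at least $h_K/4$ on Gaussian problems with equal positive gaps.*

*(b) With $v_k=(k+3)/k^2$, the scheme satisfies $\Gamma_\epsilon\ge1/(2R^2(h_K+5)H_\epsilon^+)$ on every problem and for every $\epsilon>0$.*

Locatelli et al. regard the logarithmic factor of CSAR as a defect, and for a single precision it is one. Over all precisions, CSAR is exactly minimax. However, it pays this factor even when $D=1$, where SRT with the default gauge pays a constant.

Part (b) shows that our choice of normalization hardly affects the worst case. With $H^+_\epsilon$ in place of $H_\epsilon$, the minimax price lies between $h_K$ and $h_K+5$.

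**Relation to earlier work.** Guarantees for all $\epsilon$ at once are known for finding one good arm (Zhao et al., 2023; Jourdan et al., 2023). For thresholding, Cheshire et al. (2020) find the minimax expected size of the largest mistake. Tao et al. (2019) and Ouhamma et al. (2021) bound expected, possibly weighted, numbers of mistakes. None of these criteria assigns a separate problem dependent exponent to each size of mistake, and to our knowledge the question studied here is new.

Several of our tools have antecedents. Ratios of exponents are the criterion of Komiyama et al. (2022) and Degenne (2023). Up to constants, $D$ is the quantity $h^*$ in the best arm lower bound of Carpentier and Locatelli (2016), and Theorem 1(a) uses their flipping argument. Widely separated scales are used for best arm lower bounds by Goldberger (2026). The additional step in Theorem 1(b) is to merge all the harder arms into one group, which changes the depth at negligible cost. Lowering a confidence target as the budget is spent also appears in Balagopalan et al. (2026).

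## 3. Extensions to related settings

### 3.1 Unknown horizon

Restarting SRT with doubling budgets makes it anytime, for any gauge, at the cost of a factor 4 in the exponent. In the worst case, reusing samples avoids this factor to first order.

Let $\eta=h_K^{-1/2}$, $\gamma=\eta h_K+22$ and $\beta_u=K(1+\eta)^u$. Pull each arm once, and then run stages $u=0,1,\dots$ as follows.

- Stage $u$ runs SRT with the constant target $b\equiv\beta_u$. It reads the stored samples of each arm from the beginning, and pulls an arm only when it needs a new sample.
- The stage is aborted if it has made $\lceil\gamma\beta_u\rceil$ pulls and needs another. Its active arms are then labelled by the means of the samples it has read.
- At any time, the strategy reports the labels of the last stage that has ended.

**Theorem 3.** *On every sub-Gaussian problem, this anytime strategy has price at most*

$$(1+\eta)^2(h_K+23/\eta)=h_K+O(\sqrt{h_K}).$$

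### 3.2 Active classification under a margin condition

Locatelli et al. cast active binary classification as a TBP with Bernoulli arms and $\tau=1/2$. Theorem 2 applies with $R=1/2$. Suppose that the gaps follow a margin profile $\Delta_i=\frac14(i/K)^{1/\alpha}$. Then $\kappa(\Delta_i)=i+\sum_{l>i}(i/l)^{2/\alpha}$, and up to constants depending on $\alpha$,

$$\kappa(\Delta_i)\asymp\begin{cases}i&\alpha<2,\\ i\ln(eK/i)&\alpha=2,\\ i^{2/\alpha}K^{1-2/\alpha}&\alpha>2,\end{cases}\qquad D\asymp\begin{cases}\ln K&\alpha<2,\\ \ln\ln K&\alpha=2,\\ 1&\alpha>2.\end{cases}$$

For $\alpha>2$, SRT with the default gauge therefore matches the guarantee of a correctly tuned APT at every precision, up to a constant in the exponent that does not depend on $K$. It does not need to know $\alpha$.

### 3.3 Best arm identification with known highest mean

When only one good arm is required and $\mu^*=\max_i\mu_i$ is known, an unknown precision costs nothing in order. Run APT with $\tau=\mu^*$ and precision $0$. After one pull of each arm, it always pulls an arm minimizing $\sqrt{T_i}\,\hat\Delta_{i,T_i}$, where $T_i$ is the current number of pulls. Let $J$ be the most pulled arm. A small change to the proof of Theorem 3 of Locatelli et al. gives, for every $\epsilon>0$,

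$$\mathbb P(\mu_J\le\mu^*-\epsilon)\le2K\log_2(2T)\exp\Big(-\frac{T-K}{16R^2H_\epsilon}\Big).$$

The argument is in Appendix A.5. The price found in Section 2 thus comes from having to label every arm.

**Conclusion.** Unlike the horizon, the complexity and the noise level, the precision cannot be withheld from the learner at a constant cost. It costs exactly $h_K$ in the worst case, and an integral test describes which bounds in terms of the depth are attainable. Our lower bounds and sharp constants concern the limit $T\to\infty$. We do not know whether an anytime strategy can attain exactly $h_K$.

## Appendix A. Proofs

We take $\tau=0$ by translation.

### A.1 Proof of Theorem 1

**Step 1: Change of measure.** Let $\mu$ be a Gaussian problem with negative means. Consider a strategy that labels all its arms correctly with probability tending to 1. This holds whenever the price on $\mu$ is finite. Let $T_l$ be the number of pulls of arm $l$, and let $w$ be a limit point of $(\mathbb E_\mu T_l/T)_l$, so that $\sum_lw_l\le1$.

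Let $\lambda$ be a Gaussian problem with $\lambda_j\ge\epsilon$, and let $E$ be the event that arm $j$ is labelled "below". The chain rule and data processing for relative entropy (Garivier et al., 2019) give

$$\tfrac12\sum_l\mathbb E_\mu[T_l]\,(\mu_l-\lambda_l)^2\ \ge\ \mathbb P_\mu(E)\ln\frac1{\mathbb P_\lambda(E)}-\ln2 .$$

Since $\mathbb P_\mu(E)\to1$ and $\mathbb P_\lambda(E)\le\mathbb E_\lambda\mathcal L_\epsilon(T)$, we obtain

$$\Gamma_\epsilon(\lambda)\le\tfrac12\sum_lw_l(\mu_l-\lambda_l)^2.\tag{1}$$

**Step 2: Known gaps.** Suppose that the price is at most $P<\infty$ on all problems with the given gaps. Let $\mu_l=-\Delta_l$, and obtain $\lambda$ by changing the sign of arm $j$. Then (1) with $\epsilon=\Delta_j$ gives $1/(2PH_{\Delta_j})\le2w_j\Delta_j^2$, that is, $4Pw_j\ge1/\kappa(\Delta_j)$. Summing over $j$ proves (a).

**Step 3: One deep problem and its shallower alternatives.** Fix $\delta\in(0,1)$. Let $\epsilon_j=\delta^{2(K-j)}$ and $d_j=\delta\epsilon_j$, so that $\epsilon_j=\delta d_{j+1}$ for $j<K$. Let $\mu_l=-d_l$, and define

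$$\lambda^j_l=\begin{cases}-d_1&l<j,\\ +\epsilon_j&l=j,\\ -d_l&l>j.\end{cases}$$

In $\lambda^j$, each of the first $j-1$ arms has soft rank at least $j-1$, and each arm $l\ge j$ has soft rank at least $l$. Hence

$$D(\lambda^j)\le s_j:=1+h_K-h_{j-1},\qquad\epsilon_j^2H_{\epsilon_j}(\lambda^j)\le j+K\delta^2.$$

The first $j-1$ arms move by at most $d_j$, so (1) gives

$$\Gamma_{\epsilon_j}(\lambda^j)\le\tfrac12\epsilon_j^2\big((1+\delta)^2w_j+\delta^2\big).$$

**Step 4: Conclusion.** If the price is at most $\rho\,\phi(D)$ on every problem, then for every $j$,

$$(1+\delta)^2w_j+\delta^2\ge\frac1{\rho\,\phi(s_j)\,(j+K\delta^2)}.$$

Sum over $j$, use $\sum_jw_j\le1$, and let $\delta\to0$. This gives $\rho\ge\sum_j1/(j\phi(s_j))$.

Put $s_{K+1}=1$. The interval $[s_{j+1}+1,s_j+1]$ has length $1/j$ and lies to the right of $s_j$. Therefore

$$\sum_j\frac1{j\phi(s_j)}\ge\int_2^{h_K+2}\frac{ds}{\phi(s)}\ge\int_1^{h_K}\frac{ds}{\phi(s)}-1.\qquad\blacksquare$$

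### A.2 Proof of Theorem 2

Let $\sigma_n$ be the value of $\sigma$ at the start of round $n$, and let $B_n=b(\sigma_n)$. The sequence $B_n$ is nonincreasing. Let $A_n$ be the set of arms that *survive* round $n$, meaning that they are active at its end. Steps 3 to 5 are deterministic and hold for any positive nonincreasing $b$.

**Step 1: The budget.** We always have $\hat\kappa\ge|A|$. So if $A_n\ne\emptyset$, the failed test gives $n|A_n|<B_n$. Hence the algorithm stops, and $\sigma_{n+1}-\sigma_n\le1$.

Let $m_j$ be the last round before $n$ that arm $j$ survives, omitting arms that survive none. Since $B_m$ is nonincreasing,

$$\sigma_n=\sum_j\sum_{m\le m_j}\frac1{B_m}\le\sum_j\frac{m_j}{B_{m_j}}.\tag{2}$$

If arm $j$ is retired when $k$ arms are active, then $|A_{m_j}|\ge k$, so $m_j/B_{m_j}<1/k$. Thus $\sigma$ never exceeds $h_K$, and the number of pulls is

$$K+\sum_nb(\sigma_n)(\sigma_{n+1}-\sigma_n)\le K+\int_0^{h_K}b(s-1)\,ds=T.$$

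**Step 2: Concentration.** Let $Z_j=\max_{n\le T}\sqrt n\,|\hat\mu_{j,n}-\mu_j|$ and $Z=(Z_1,\dots,Z_K)$. Apply the sub-Gaussian maximal inequality on each block $2^u\le n<2^{u+1}$. A union bound gives

$$\mathbb P(\|Z\|_\infty\ge z)\le2K\log_2(2T)\,e^{-z^2/(4R^2)}.\tag{3}$$

We also have $\mathbb P(Z_j^2\ge2R^2t)\le2Te^{-t}$. So $Z_j^2/(2R^2)$ is stochastically dominated by $\ln(2T)$ plus a standard exponential variable. By independence and Markov's inequality, for every $\theta\in(0,1)$,

$$\mathbb P(\|Z\|_2\ge z)\le\Big(\frac{2T}{1-\theta}\Big)^Ke^{-\theta z^2/(2R^2)}.\tag{4}$$

**Step 3: Accuracy of the recorded gaps.** The function $\hat\kappa(y)$ is nondecreasing, and $\hat\kappa(y)/y^2$ is nonincreasing. The recorded values are nonincreasing in time. So once a value $x$ has been recorded, $\hat\kappa(x)$ never changes.

Suppose that arm $l$ was retired in round $n_l$. From then on, with $B$ the current target, we have $n_l\hat\kappa(x_l)\ge B$. Since $x_l\le\hat\Delta_{l,n_l}$,

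$$x_l\le\Delta_l+Z_l\sqrt{\hat\kappa(x_l)/B}.\tag{5}$$

Moreover, every arm $j$ that was active just before $l$ was retired, including $l$ itself, satisfies

$$\Delta_j\le x_l+Z_j\sqrt{\hat\kappa(x_l)/B}.\tag{6}$$

To see this, consider the first retirement at which the value $x_l$ was recorded, and let $n'$ be its round. At that moment the value was below $\bar x$, so it was the largest active empirical gap. Arm $j$ was active, so $\hat\Delta_{j,n'}\le x_l$. The test was passed, so $n'\ge B/\hat\kappa(x_l)$. This proves (6).

**Step 4: Arms are not retired too early.**

**Lemma 1.** *Suppose that arm $i$ is retired in round $n$, with target $B$.*

*(a) If $\Delta_i>0$ and the label of $i$ is wrong, then $\|Z\|_2^2\ge B/H_{\Delta_i}$ and $4\|Z\|_\infty^2\ge B/H_{\Delta_i}$.*

*(b) For every positive $y\ge\Delta_i$, we have $\sqrt n\,y\ge\sqrt{B/H_y}-2\|Z\|_\infty$.*

*Proof.* Let $x=x_i$, and let $p_j\in[0,1]$ be the contribution of arm $j$ to $\hat\kappa(x)$. Put $m=B/\hat\kappa(x)\le n$ and $e_j=Z_j/\sqrt m$. Then $m\sum_jp_j=B$. We claim that

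$$\sqrt{p_j}\,\Delta_j\le x+e_j\qquad\text{for all }j.\tag{7}$$

If $j$ was active, or was retired with $x_j=x$, this is (6). If $x_j>x$, multiply (6) with $l=j$ by $x/x_j=\sqrt{p_j}$, and use $x^2\hat\kappa(x_j)/x_j^2\le\hat\kappa(x)$.

(a) A wrong label means that $|\hat\mu_{i,n}-\mu_i|=\hat\Delta_{i,n}+\Delta_i$. Hence $e_i\ge x+\Delta_i$. Let $F=\{j:e_j\ge\Delta_i\}$, which contains $i$. For $j\notin F$, inequality (7) gives $\sqrt{p_j}\max(\Delta_j,\Delta_i)\le x+\Delta_i\le e_i$. Keep in $H_{\Delta_i}$ only the term of $i$ and the terms outside $F$. Then

$$\|e\|_2^2\,H_{\Delta_i}\ \ge\ \frac{\|e\|_2^2}{\Delta_i^2}+\sum_{j\notin F}\frac{e_i^2}{\max(\Delta_j,\Delta_i)^2}\ \ge\ |F|+\sum_{j\notin F}p_j\ \ge\ \sum_jp_j.\tag{8}$$

Multiplying by $m$ gives the first claim. For the second, (7) gives $\sqrt{p_j}\max(\Delta_j,\Delta_i)\le e_i+e_j\le2\|e\|_\infty$ for every $j$. Hence $\sum_jp_j\le4\|e\|_\infty^2H_{\Delta_i}$, and we again multiply by $m$.

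(b) By (5), $x\le y+e_i$. So (7) gives $\sqrt{p_j}\max(\Delta_j,y)\le y+2\|e\|_\infty$ for every $j$. Therefore $B=m\sum_jp_j\le(\sqrt m\,y+2\|Z\|_\infty)^2H_y$, and $m\le n$. $\square$

**Step 5: Arms are not retired too late.**

**Lemma 2.** *If $\Delta_j>0$ and arm $j$ survives round $n$, with target $B$, then*

$$\sqrt n\,\Delta_j\le\sqrt{B/H_{\Delta_j}}+2\|Z\|_\infty .$$

*Proof.* Write $\zeta=\|Z\|_\infty$ and $t=\Delta_j-\zeta/\sqrt n$. We may assume $\sqrt n\,t>\zeta$, since otherwise the claim holds.

Let $x$ be the value that fails the test at the end of round $n$. If some arm has been retired, then $n\hat\kappa(\bar x)\ge B$ by Step 3. So in all cases $x<\bar x$, and $x$ is the largest active empirical gap. In particular $t\le x$, and $n\hat\kappa(t)<B$.

Put $a=Bt^2/\hat\kappa(t)$, so that $a>nt^2>\zeta^2$. Every retired arm $l$ has $x_l>t$, and therefore $\hat\kappa(x_l)/B\le x_l^2/a$. By (5), $\Delta_l\ge(1-\zeta/\sqrt a)\,x_l$. Using also $t\le\Delta_j$, we get

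$$\frac Ba=\frac{\hat\kappa(t)}{t^2}=\frac{|A_n|}{t^2}+\sum_{l\notin A_n}\frac1{x_l^2}\ \ge\ \Big(1-\frac\zeta{\sqrt a}\Big)^2H_{\Delta_j}.$$

Hence $\sqrt n\,t<\sqrt a\le\sqrt{B/H_{\Delta_j}}+\zeta$, which is the claim. $\square$

**Step 6: The counter follows the depth.** Fix $\epsilon>0$ and let $y_j=\max(\Delta_j,\epsilon)$. Number the arms so that $y_1\ge\dots\ge y_K$, and let $W_j=\sum_{l\le j}y_l^{-2}$. Then $W_j\le H_{y_j}$ and $W_K=H_\epsilon$, so

$$\sum_j\frac1{y_j^2\sqrt{H_{y_j}}}\le\sum_j\frac{W_j-W_{j-1}}{\sqrt{W_j}}\le2\sqrt{H_\epsilon}.\tag{9}$$

Expanding the square gives

$$\sum_j\frac1{y_j^2}\Big(\frac1{\sqrt{H_{y_j}}}+\frac2{\sqrt{H_\epsilon}}\Big)^2\le D_\epsilon+8+4=D_\epsilon+12.\tag{10}$$

Let

$$B_*=b(D_\epsilon+12)=\frac{T-K}{\bar\rho\,\phi(D_\epsilon)},\qquad z^2=\frac{B_*}{H_\epsilon}.$$

We claim that if $\|Z\|_\infty\le z$, then $B_n\ge B_*$ in every round $n\le z^2/\epsilon^2$.

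The proof is by induction on $n$, starting from $\sigma_1=0$. Suppose that arm $j$ survives a round $m<n$. Then $\sqrt m\,y_j\le\sqrt{B_m/H_{y_j}}+2z$. This follows from Lemma 2 if $\Delta_j\ge\epsilon$, and from $\sqrt m\,\epsilon\le z$ otherwise. By the induction hypothesis, $z^2\le B_m/H_\epsilon$. So $m/B_m$ is at most the $j$-th term of (10). Now (2) gives $\sigma_n\le D_\epsilon+12$, and hence $B_n\ge B_*$.

**Step 7: Conclusion.** We show that $\mathcal L_\epsilon(T)=1$ implies

$$\|Z\|_2\ge z\qquad\text{and}\qquad\|Z\|_\infty\ge z/2 .$$

This is clear if $\|Z\|_\infty>z$. Otherwise, let arm $i$ with $\Delta_i\ge\epsilon$ be retired with the wrong label in round $n$. Then $\sqrt n\,\epsilon\le Z_i\le z$, so $B_n\ge B_*$ by Step 6. Both inequalities follow from Lemma 1(a) and $H_{\Delta_i}\le H_\epsilon$.

Inequality (3) now gives the first bound of the theorem. Inequality (4) gives the second, by letting $T\to\infty$ and then $\theta\to1$. $\blacksquare$

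### A.3 Proof of Theorem 3

Fix $\epsilon>0$, and keep the notation $Z$ and $y_j$. Let $P=(1+\eta)^2(h_K+23/\eta)$.

**Step 1: The last stage is large.** By the end of stage $v$, at most $K+(\gamma+1)\beta_v(1+\eta)/\eta$ pulls have been made. So for large $T$, the last stage $u$ that has ended by time $T$ satisfies

$$\beta:=\beta_u\ge(T-K)/P\ge Kh_K .$$

Put $z^2=\beta/H_\epsilon$, and suppose that $\|Z\|_2^2<(T-K)/(PH_\epsilon)$, so that $\|Z\|_2<z$. By (4), it suffices to show that stage $u$ then labels correctly all arms with $\Delta_i\ge\epsilon$.

Let $N=\lceil z^2/\epsilon^2\rceil$. Call a stage *complete* if it is not aborted in any of its first $N$ rounds. If stage $u$ is complete, we are done. Indeed, Lemma 1(a) covers its retired arms. Its other arms have been read at least $N$ times, so their empirical means are within less than $\epsilon$ of their true means.

**Step 2: A potential.** Let

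$$U_j=1+\frac{\big(\sqrt{\beta/H_{y_j}}+2z\big)^2}{y_j^2},\qquad\Phi=\sum_j\min(T_j,U_j),$$

where $T_j$ is the number of stored samples of arm $j$. The potential $\Phi$ is nondecreasing in time. By (10),

$$\Phi\le K+\beta(D_\epsilon+12)\le\beta D_\epsilon+13\beta .$$

In its first $N$ rounds, a stage $v\le u$ reads at most $U_j$ samples of arm $j$. This follows from Lemma 2 if $\Delta_j\ge\epsilon$, and from $N\le U_j$ otherwise. So an incomplete stage $v\le u$ increases $\Phi$ by at least $\gamma\beta_v$.

A complete stage $v\le u$ reads at least $\big(\sqrt{\beta_v/H_{y_j}}-2z\big)_+^2/y_j^2$ samples of arm $j$. This follows from Lemma 1(b) if it retires $j$, and from $N\ge\beta/\kappa(\epsilon)\ge\beta_v/\kappa(y_j)$ otherwise. Using $(r-s)_+^2\ge r^2-2rs$ for $r,s\ge0$ and then (9), we find that after such a stage

$$\Phi\ge\beta_vD_\epsilon-8\beta.\tag{11}$$

With $\beta_{-1}=K/(1+\eta)$, inequality (11) also holds for $v=-1$, before the first stage, because its right side is negative.

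**Step 3: Conclusion.** Suppose that stage $u$ is incomplete. Let $v$ be the last complete stage before it, or $v=-1$ if there is none. Let $\Sigma=\beta_{v+1}+\dots+\beta_u$. Then $\beta\le\Sigma$ and $\beta-\beta_v\le\eta\Sigma$. Step 2 gives

$$\gamma\Sigma\le(\beta-\beta_v)D_\epsilon+21\beta\le(\eta h_K+21)\Sigma .$$

This contradicts $\gamma=\eta h_K+22$. $\blacksquare$

### A.4 Proof of the Proposition

The scheme makes $\sum_kn_k\le T$ pulls. Suppose that it mislabels an arm $i$ with $\Delta_i\ge\epsilon$ when the active set $A$ has $k$ elements. Let $x=\hat\Delta_{i,n_k}$ and $e_j=Z_j/\sqrt{n_k}$. Then $e_i\ge x+\Delta_i$, and $\Delta_j\le x+e_j$ for all $j\in A$.

(a) Inequalities (7) and (8) hold with $p_j=\mathbf 1\{j\in A\}$. Hence $\|Z\|_2^2H_\epsilon\ge kn_k\ge(T-K)/h_K$, and (4) bounds the price by $h_K$.

Now consider a Gaussian problem whose gaps all equal $\Delta$, and fix $\delta>0$. Suppose that after $n_K$ samples, arm 1 has empirical gap at least $\Delta+2\delta$ on the wrong side, and the other empirical means are within $\delta$ of their true values. Then arm 1 is retired with the wrong label. This event has probability $\exp(-2n_K(\Delta+\delta)^2+o(T))$. Letting $\delta\to0$ gives $\Gamma_\Delta\le2\Delta^2/(Kh_K)$. Since $H_\Delta=K/\Delta^2$, the price is at least $h_K/4$.

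(b) For $j\in A$ we have $\Delta_j+\epsilon\le e_i+e_j$. By Jensen's inequality and then Cauchy–Schwarz,

$$H^+_\epsilon\ \ge\ \frac k{\big(e_i+\frac1k\sum_{j\in A}e_j\big)^2}\ \ge\ \frac k{(1+3/k)\|e\|_2^2}=\frac1{v_k\|e\|_2^2}.$$

Thus $\|Z\|_2^2H_\epsilon^+\ge n_k/v_k\ge(T-K)/\sum_lv_l$. Finally, $\sum_lv_l\le h_K+\pi^2/2<h_K+5$, and (4) applies. $\blacksquare$

### A.5 Proof of the bound in Section 3.3

Let $\zeta=\|Z\|_\infty$. The index of an optimal arm never exceeds $\zeta$, and the index of arm $j$ is at least $\sqrt{T_j}\,\Delta_j-\zeta$. So at the end, $T_j\le1+4\zeta^2/\Delta_j^2$ for every suboptimal arm $j$.

If the most pulled arm has gap at least $\epsilon$, then every arm also satisfies $T_j\le1+4\zeta^2/\epsilon^2$. Summing the smaller of the two bounds over the arms gives $T\le K+4\zeta^2H_\epsilon$. Inequality (3) concludes the proof. $\blacksquare$
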